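\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\LARGE \bf Sharp Accuracy of Convex Relaxation for Amplitude-Constrained Input Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case accuracy of the semidefinite relaxation for amplitude-constrained input design in stable single-input linear time-invariant systems. Suppose there are $N$ parameters and the experiment lasts $T$ times the memory of the system. The main result is that, for every nonnegative concave criterion, a feasible input attains the fraction $8/\pi^2-O(\min\{1,(N/T)^{1/3},N^2/T\})$ of the relaxed optimum. The constant is optimal, and so is the order of the error term once $N$ and $T$ exceed an absolute constant. The ratio $2/\pi$ previously stated for this problem is shown to fail for short experiments. It holds as $T\to\infty$ uniformly in $N$, and it is the exact limit when $1\ll T\ll N$. An extension to time-varying constraints is given. Finite impulse response examples establish the matching upper bounds.
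\end{abstract}

\section{Introduction}

An identification experiment should yield as much information about the unknown parameters as its constraints allow. When input power is limited and the experiment is long, this is a convex problem in the input spectrum \cite{GP}. Actuator and safety limits, however, usually bound the amplitude, and experiments have finite length. The design problem is then nonconvex.

Manchester \cite{Man} proposed a semidefinite relaxation of this problem. Theorem 1 of that paper states that the true optimum $v^\star$ and the relaxed optimum $v_R$ satisfy $\frac2\pi v_R\le v^\star\le v_R$ for every nonnegative concave function of the information matrix. The proof exchanges a maximum and a minimum over a nonconvex set, and the statement needs a further hypothesis: we give a three-parameter counterexample, and a family in which $v^\star/v_R\to0$.

For stable single-input time-invariant systems, we show that the ratio is governed by the number $N$ of parameters and the length $T$ of the experiment in units of system memory. If $T\gg N$, the constant $2/\pi\approx0.637$ improves to $8/\pi^2\approx0.811$. More precisely, for all $N$ and $T$ above an absolute constant, the worst-case ratio is
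\[
\frac{8}{\pi^2}-\Theta\left(\min\left\{1,\Big(\frac NT\Big)^{1/3},\frac{N^2}{T}\right\}\right).
\]
If $1\ll T\ll N$, the worst-case ratio tends to $2/\pi$. The guarantees are matrix inequalities satisfied by a single input. They do not depend on the criterion or on the conditioning of the information matrix.

\subsection{Rounding of Semidefinite Relaxations}

Building on \cite{GW}, Nesterov \cite{Nes} proved the ratio $2/\pi$ for maximizing one positive semidefinite quadratic form over a cube. This constant is optimal for general forms; see \cite{AN}. The same rounding gives the bound on the \emph{expected} information matrix in \cite[Theorem 3]{Man}. For a concave criterion, a bound in expectation need not be attained by any one input. A related loss for products of forms on the sphere is studied in \cite{YP}.

Bri\"et, de Oliveira Filho and Vallentin \cite{BOV} improved Nesterov's ratio by a term that vanishes as the dimension grows. Their analysis gives $8/\pi^2$ for relaxed solutions of rank two; see also \cite[Section 5]{WX}. This number is the classical fraction of a square wave's power that lies in its fundamental. Merhav \cite{Mer} uses quantized sinusoids to bound the attainable output power of one filter. Concatenated sinusoids are used to reproduce a spectrum asymptotically in \cite{MRG}, and a relaxed power-constrained design is realized by a sequence of inputs in \cite{WSJ}.

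These works suggest the constant $8/\pi^2$ for a fixed system and an infinite horizon. The contributions here are the uniform finite-horizon guarantee, its sharp error term, and the second regime with constant $2/\pi$. We have not found these in the literature.

Several tools are borrowed. Frequencies are selected by the barrier method \cite{BSS,dCS}, whose counterpart in experiment design is \cite{ALSW}. Spectral deficits are filled using Nazarov's proof \cite{Naz} of the de Leeuw--Kahane--Katznelson theorem \cite{dLKK}. The use of graph Laplacians as hard instances of E-optimal design follows \cite{NST}.

\subsection{Paper Structure}

Section \ref{sec:problem} sets up the problem and defines the memory. Section \ref{sec:main} states the main results and constructs the inputs. Section \ref{sec:ext} treats other constraints. Section \ref{sec:ex} gives the counterexample and proves sharpness, and Section \ref{sec:conc} lists open questions.

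\subsection{Notation}

We write $S_n^+$ for the real positive semidefinite $n\times n$ matrices, $\ge$ for the associated order, and $X'$ for the transpose. For a sequence $g$ on $t\ge0$, $\|g\|$ is its $\ell^2$ norm, $\|g\|_I$ is the norm of its restriction to $I$, and $\hat g(\omega)=\sum_t g(t)e^{-\ii\omega t}$. Frequencies are taken modulo $2\pi$. We set $\sgn0=1$ and $\kappa=8/\pi^2$. The letters $C$ and $\eta$ denote large and small positive absolute constants, which may change from line to line.

\section{Optimal Experiment Design}\label{sec:problem}

Consider the single-input single-output model $y=\mathcal G_\theta(q)u+\mathcal H(q)e$ of \cite{Man}. Here $q$ is the forward shift, $e$ is Gaussian white noise, and $\theta\in\mathbb R^N$. The system starts at rest and is observed at $t=0,\dots,n-1$. We assume that the sensitivity filters
\[
\mathcal F_i=\mathcal H^{-1}\,\partial\mathcal G_\theta/\partial\theta_i,\qquad i=1,\dots,N,
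\]
are real, rational, causal and stable. Any such family occurs, since we may take $\mathcal G_\theta=\sum_i\theta_i\mathcal F_i$ and $\mathcal H=1$.

Let $f_i$ be the impulse response of $\mathcal F_i$, and let $F_i$ be its $n\times n$ lower triangular Toeplitz matrix. For $U\in S_n^+$ put $\bar I(U)_{ij}=\Tr(F_iUF_j')$. Up to the noise variance, the information matrix of an input $u$ is $\bar I(u):=\bar I(uu')$. With $f_z=\sum_i z_if_i$, this means
\[
z'\bar I(u)z=\|f_z*u\|_{[0,n)}^2,\qquad z\in\mathbb R^N.
\]

Let $\prod_{j=1}^r(q-p_j)$ be the least common denominator of the $\mathcal F_i$, so that $|p_j|<1$. We define the \emph{memory} as
\begin{equation}\label{eq:tau}
\tau=1+\max_\omega\sum_{j=1}^r\frac{1-|p_j|^2}{|e^{\ii\omega}-p_j|^2}
\ \le\ 1+\sum_{j=1}^r\frac{1+|p_j|}{1-|p_j|}.
\end{equation}
Thus $\tau-1$ is the peak group delay of the all-pass filter with these poles. Finite impulse response (FIR) filters supported on $0\le t<d$ have $\tau\le d$.

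\subsection{Optimality Criteria}

A \emph{criterion} is a concave function $J:S_N^+\to[0,\infty)$. A nonnegative concave function on a ray is nondecreasing, so $J$ is monotone. Since $J(0)\ge0$, it follows that
\begin{equation}\label{eq:J}
X\ge\alpha Y,\quad 0\le\alpha\le1\quad\Longrightarrow\quad J(X)\ge\alpha J(Y).
\end{equation}
We normalize the classical criteria as
\[
J_D(X)=(\det X)^{1/N},\qquad J_E(X)=\lambda_{\min}(X),\qquad J_A(X)=N/\Tr X^{-1},
\]
with $J_A=0$ on singular matrices. All three are continuous, homogeneous of degree one, and equal to $1$ at the identity. They satisfy $J_E\le J_A\le J_D\le\Tr/N$.

\subsection{Constraints}

An input is \emph{feasible} if $|u(t)|\le c(t)$ for all $t$. Except in Section \ref{sec:ext}, the bound is constant and scaled to $c\equiv1$.

\section{Amplitude-Constrained Problem}\label{sec:main}

The design problem and its relaxation have the values
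\[
v^\star=\sup_{|u(t)|\le c(t)}J(\bar I(u)),\qquad
v_R=\sup_{U\in R}J(\bar I(U)),\qquad
R=\{U\in S_n^+:U_{tt}\le c(t)^2\}.
\]
Define
\[
\varepsilon(N,T)=\min\left\{1,\ (N/T)^{1/3},\ N^2/T\right\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose $n\ge T\tau$ with $T\ge2$, and put
\begin{equation}\label{eq:alpha}
\alpha(N,T)=\max\left\{0,\ \ \frac8{\pi^2}-C\varepsilon(N,T),\ \ \frac2\pi-C\,\frac{\log T}{T^{1/3}}\right\}.
\end{equation}
Then for each $U\in R$ there is a feasible $u$ with $\bar I(u)\ge\alpha(N,T)\bar I(U)$. Consequently, for every criterion,
\[
\alpha(N,T)\,v_R\le v^\star\le v_R .
\]
\end{theorem}
\medskip

Let $\rho(N,T)$ be the infimum of $v^\star/v_R$ over all systems with at most $N$ parameters, all $n\ge T\tau$, and all criteria with $v_R>0$. Theorem \ref{thm:main} says that $\rho\ge\alpha$. The next theorem, proved in Section \ref{sec:ex}, gives the converse bounds.

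\medskip
\begin{theorem}\label{thm:sharp}
For integers $N\ge1$ and $T\ge2$:
\begin{itemize}
\item[(a)] $\rho(N,T)\le\frac8{\pi^2}\cdot\frac T{T-1}$;
\item[(b)] $\rho(N,T)\le\frac2\pi+C(T/N)^{1/5}+C/T$;
\item[(c)] $\rho(N,T)\le\frac8{\pi^2}-\eta\,\varepsilon(N,T)$, provided $N,T\ge C$.
\end{itemize}
FIR models suffice. Parts (a) and (b) hold with the criterion fixed to any one of $J_D,J_E,J_A$, and (c) holds with $J_E$.
\end{theorem}
\medskip

In particular, as $N,T\to\infty$, we have $\rho\to8/\pi^2$ if and only if $N/T\to0$, and $\rho\to2/\pi$ if $N/T\to\infty$.

To prove the first bound in Theorem \ref{thm:main}, we play square waves one after another. The main point is that a change of frequency costs only $O(\tau)$ samples, simultaneously in every parameter direction. To obtain this, we bound all errors by one smoothed spectrum and then pay for them with a short extra input.

\subsection{Transients and Frequency Resolution}

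Let $\mathcal X$ be the space of complex sequences $g$ on $t\ge0$ with
\[
G(\zeta):=\sum_t g(t)\zeta^t=\frac{b(\zeta)}{\prod_{j=1}^r(1-p_j\zeta)},\qquad \deg b\le r.
\]
It contains every $f_z$ and is invariant under $g\mapsto g(\cdot+1)$. Hence, for $f\in\mathcal X$, the response on $t\ge0$ to a bounded input supported on $t<0$ lies in $\mathcal X$. Put $W=\lceil16\tau\rceil$.

The first two lemmas are variants of Bernstein's inequality for rational functions (cf.\ \cite{BE}). The first holds for any poles in the open unit disc, whether or not they come in conjugate pairs.

\medskip
\begin{lemma}\label{lem:decay}
For $g\in\mathcal X$ and integers $h\ge0$,
\begin{equation}\label{eq:decay}
\|g\|_{[hW,\infty)}\le4^{-h}\|g\|,\qquad
\sum_t|g(t)|\le C\tau^{1/2}\|g\|,\qquad
\sum_tt|g(t)|\le C\tau^{3/2}\|g\|.
\end{equation}
If $x$ has period $P\ge W$, then
\begin{equation}\label{eq:observe}
\|g\|\le4\|x+g\|_{[0,P+W)}.
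\end{equation}
\end{lemma}

\begin{pf}
Let $B(\zeta)=\prod_j(\zeta-\bar p_j)/(1-p_j\zeta)$, and write $B(e^{\ii\omega})=e^{\ii\beta(\omega)}$. By \eqref{eq:tau}, $d\beta/d\omega\le\tau$. On the unit circle,
\[
B\overline G=\zeta^r\,\overline{b(\zeta)}\Big/\prod_j(1-p_j\zeta),
\]
which extends analytically to the disc. Let $\tilde g$ be its Taylor coefficients. Differentiating $B\overline G$ in $\omega$ and applying Parseval's identity gives
\[
\sum_tt|\tilde g(t)|^2+\sum_tt|g(t)|^2=\frac1{2\pi}\int\frac{d\beta}{d\omega}\,|G(e^{\ii\omega})|^2d\omega\le\tau\|g\|^2 .
\]
Thus $\|g\|_{[W,\infty)}\le\|g\|/4$, and shift invariance gives the first bound in \eqref{eq:decay}. The other two follow by Cauchy--Schwarz on each interval $[hW,(h+1)W)$.

For \eqref{eq:observe}, put $y=x+g$. Then $g(t)=y(t)-y(t+P)+g(t+P)$, so
\[
\|g\|\le\|g\|_{[0,W)}+\tfrac14\|g\|\le2\|y\|_{[0,P+W)}+\tfrac12\|g\|.
\]
\end{pf}

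Let $\mathcal P_\lambda(\omega)=(1-\lambda^2)/|1-\lambda e^{\ii\omega}|^2$ be the Poisson kernel, and fix $\lambda=1-1/(2\tau)$. With convolution taken with respect to $d\omega/2\pi$, define
\[
\Lambda_f=\mathcal P_\lambda*|\hat f|^2 .
\]
Since $|1-\lambda e^{\ii\omega}|^2=(1-\lambda)^2+4\lambda\sin^2(\omega/2)$ and $\lambda\ge1/2$, we have
\begin{equation}\label{eq:poisson}
\mathcal P_\lambda*\mathcal P_\lambda=\mathcal P_{\lambda^2}\le4\mathcal P_\lambda .
\end{equation}

\begin{lemma}\label{lem:local}
If $f\in\mathcal X$ and $|\vartheta-\omega|\le1/\tau$, then
\[
|\hat f(\vartheta)|^2\le C\Lambda_f(\omega),\qquad
\big||\hat f(\vartheta)|^2-|\hat f(\omega)|^2\big|\le C\tau|\vartheta-\omega|\,\Lambda_f(\omega).
\]
\end{lemma}

\begin{pf}
Define $g$ by $\hat f(\vartheta)=(1-\lambda e^{\ii(\omega-\vartheta)})\hat g(\vartheta)$. It lies in the space obtained by adding the pole $\lambda e^{\ii\omega}$, whose memory is at most $5\tau$. Also $\|g\|^2=\Lambda_f(\omega)/(1-\lambda^2)\le2\tau\Lambda_f(\omega)$. By \eqref{eq:decay},
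\[
|\hat g|\le C\tau\Lambda_f(\omega)^{1/2},\qquad |d\hat g/d\vartheta|\le C\tau^2\Lambda_f(\omega)^{1/2}.
\]
On the stated interval, $|1-\lambda e^{\ii(\omega-\vartheta)}|\le2/\tau$. Therefore $|\hat f|\le C\Lambda_f(\omega)^{1/2}$ and $|d\hat f/d\vartheta|\le C\tau\Lambda_f(\omega)^{1/2}$ there. Both claims follow.
\end{pf}

\subsection{Input Segments}

A \emph{segment} of length $L$ is a sequence $v:\{0,\dots,L-1\}\to[-1,1]$, extended by zero. From now on, elements of $\mathcal X$ are taken to be real. The energy that $v$ guarantees, whatever input precedes it, is
\[
\mathcal E_f(v)=\inf_{g\in\mathcal X}\|f*v+g\|^2_{[0,L)},\qquad f\in\mathcal X.
\]
By shift invariance of $\mathcal X$, the value of $\mathcal E_f$ on a concatenation is at least the sum of its values on the parts. For an input of length $n$ we have $z'\bar I(u)z\ge\mathcal E_{f_z}(u)$.

For sequences of period $P\ge W$, put $\langle v,w\rangle=P^{-1}\sum_{t=0}^{P-1}v(t)w(t)$. Let $\psi_1,\dots,\psi_P$ be the real orthonormal Fourier basis. It consists of the constant $1$, the pairs $\sqrt2\cos\vartheta t$ and $\sqrt2\sin\vartheta t$, and $(-1)^t$ if $P$ is even. Let $\vartheta_j\in[0,\pi]$ be the frequency of $\psi_j$.

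If $v$ has period $P$ and $h\ge1$, then its first $P+hW$ samples satisfy
\begin{equation}\label{eq:periodic}
\mathcal E_f\ge(1+4^{1-h})^{-2}P\sum_j|\hat f(\vartheta_j)|^2\langle v,\psi_j\rangle^2 .
\end{equation}
Indeed, any output in the definition of $\mathcal E_f$ has the form $y=x+g$, where $x$ is the periodic steady state and $g\in\mathcal X$. Lemma \ref{lem:decay} gives $\|x\|_{[hW,hW+P)}\le(1+4^{1-h})\|y\|_{[0,P+hW)}$, which is \eqref{eq:periodic}.

Given a probability measure $\mu$ on the frequencies, move each frequency to a nearest multiple of $2\pi/P$ and identify $\vartheta$ with $-\vartheta$. Divide the resulting mass equally among the one or two basis functions of that frequency. We call the shares $a_j^2$, with $a_j\ge0$, the \emph{grid weights} of $\mu$. By construction and Lemma \ref{lem:local},
\begin{equation}\label{eq:grid}
\sum_ja_j^2\psi_j(t)^2=1,\qquad
\sum_ja_j^2|\hat f(\vartheta_j)|^2\ge\int|\hat f|^2d\mu-\frac{C\tau}P\int\Lambda_f\,d\mu .
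\end{equation}

The next lemma is a special case of Nazarov's theorem \cite{Naz}. We include his argument.

\medskip
\begin{lemma}\label{lem:naz}
If $a_j\ge0$ and $\sum_ja_j^2=1$, then there is a $P$-periodic $v$ with $|v|\le1$ and $|\langle v,\psi_j\rangle|\ge a_j/10$ for all $j$.
\end{lemma}

\begin{pf}
Let $\Phi$ be a primitive of $\arctan$. Choose signs $s_j$ so that $x=\sum_js_ja_j\psi_j$ maximizes $\langle\Phi(x),1\rangle$. Fix $j$ with $a_j>0$ and put $\tilde x=x-2s_ja_j\psi_j$. By Taylor's theorem,
\[
\Phi(\tilde x)\ge\Phi(x)-2s_ja_j\psi_j\arctan x+\frac{2a_j^2\psi_j^2}{1+x^2+\tilde x^2}.
\]
The denominator has mean $3$, and $|\psi_j|$ has mean at least $1/\sqrt2$. By Cauchy--Schwarz, the last term has mean at least $a_j^2/3$. Maximality gives $s_j\langle\arctan x,\psi_j\rangle\ge a_j/6$. Take $v=\frac2\pi\arctan x$.
\end{pf}

We now build the two segments used in the construction. The first pays for errors, and the second is a square wave.

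\medskip
\begin{lemma}\label{lem:repair}
For every probability measure $\mu$ there is a segment of length at most $C\tau$ with $\mathcal E_f\ge\tau\int\Lambda_f\,d\mu$ for all $f\in\mathcal X$.
\end{lemma}

\begin{pf}
Let $\nu$ be the probability measure obtained by smoothing $\mu$ with $\mathcal P_\lambda$. Then $\int|\hat f|^2d\nu=\int\Lambda_fd\mu$, and \eqref{eq:poisson} gives $\int\Lambda_fd\nu\le4\int\Lambda_fd\mu$. Take $P=\lceil C_1\tau\rceil$, with $C_1$ a sufficiently large absolute constant. By \eqref{eq:grid}, the grid weights of $\nu$ satisfy
\[
\sum_ja_j^2|\hat f(\vartheta_j)|^2\ge\tfrac12\int\Lambda_fd\mu .
\]
Lemma \ref{lem:naz} and \eqref{eq:periodic} with $h=1$ give a segment of length $P+W$ with $\mathcal E_f\ge\frac P{800}\int\Lambda_fd\mu$. Concatenate $800$ copies.
\end{pf}

\begin{lemma}\label{lem:tone}
For every $\omega$ and every integer $L\ge0$, there is a segment of length $L$ with
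\[
\mathcal E_f\ge\kappa L|\hat f(\omega)|^2-C\tau\Lambda_f(\omega)\qquad\text{for all }f\in\mathcal X .
\]
\end{lemma}

\begin{pf}
If $L<2W$, Lemma \ref{lem:local} makes the right side nonpositive for large $C$. Otherwise put $P=L-W$, and let $\vartheta$ be a multiple of $2\pi/P$ nearest to $\omega$. Take $v(t)=\sgn\cos(\vartheta t+\phi)$. Let $v_1$ be its projection onto the span of $\cos\vartheta t$ and $\sin\vartheta t$.

We can choose $\phi$ so that $\kappa\le\langle v_1,v_1\rangle\le1$. If $\vartheta\in\{0,\pi\}$, take $\phi=0$. Otherwise $\cos(\vartheta t+\phi)$ has mean square $1/2$, and its inner product with $v$ averages to $2/\pi$ over $\phi$. So some $\phi$ gives $\langle v_1,v_1\rangle\ge2(2/\pi)^2=\kappa$.

Let $s$ be the steady-state response of $f$ to $v_1$. By Lemma \ref{lem:local}, $\sup|s|^2\le C\Lambda_f(\omega)$ and
\[
\|s\|_{[0,L)}^2\ge\kappa P|\hat f(\vartheta)|^2\ge\kappa L|\hat f(\omega)|^2-C\tau\Lambda_f(\omega).
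\]
Any output in the definition of $\mathcal E_f$ equals $s+y$ with $y=x+g$. Here $g\in\mathcal X$, and $x$ is $P$-periodic and orthogonal to $s$ over a period. Splitting the sum at $t=P$ and using \eqref{eq:decay} and \eqref{eq:observe}, we obtain
\[
\Big|\sum_{t=0}^{L-1}s(t)y(t)\Big|\le\sup|s|\,\Big(\sum_t|g(t)|+\sqrt W\|y\|_{[0,L)}\Big)\le C\sqrt{\tau\Lambda_f(\omega)}\,\|y\|_{[0,L)}.
\]
Completing the square in $\|y\|_{[0,L)}$ gives $\|s+y\|_{[0,L)}^2\ge\|s\|_{[0,L)}^2-C\tau\Lambda_f(\omega)$.
\end{pf}

\subsection{Finding a Feasible Solution}

For a probability measure $\mu$, define $M(\mu)\in S_N^+$ by $z'M(\mu)z=\int|\hat f_z|^2d\mu$. Write a nonzero $U\in S_n^+$ as $\sum_lu_lu_l'$, and let $\mu_U$ have density proportional to $\sum_l|\hat u_l|^2$. Extending the outputs to all $t\ge0$ and applying Parseval's identity gives
\begin{equation}\label{eq:spectrum}
\bar I(U)\le\Tr(U)\,M(\mu_U).
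\end{equation}
To limit the number of frequencies, we use the following form of the lower barrier argument of \cite{BSS,dCS}.

\medskip
\begin{lemma}\label{lem:sparse}
Let $X$ be a bounded random element of $S_N^+$ with mean $M$. For every integer $K\ge1$ there are values $X_1,\dots,X_K$ of $X$ with $\frac1K\sum_kX_k\ge(1-2\sqrt{N/K})M$.
\end{lemma}

\begin{pf}
Restricting to the range of $M$ and changing coordinates, assume $M=I$. Put $\phi=\sqrt{N/K}$ and $\delta=1/(1+\phi)$. Suppose $A>0$ and $\Tr A^{-1}\le\phi$. Then $B=(A-\delta I)^{-1}>0$. Let $\Delta=\Tr B-\Tr A^{-1}=\delta\Tr(BA^{-1})$. By Cauchy--Schwarz,
\[
\Tr B^2=\Tr(BA^{-1})+\delta\Tr(B^2A^{-1})\ge\frac\Delta\delta+\frac{\Delta^2}{\delta\phi}\ge\Delta(1+\Tr B).
\]
Since $\E X=I$, some value of $X$ satisfies $\Tr(B^2X)\ge\Delta(1+\Tr(BX))$. For this value, Woodbury's identity gives
\[
\Tr(A-\delta I+X)^{-1}\le\Tr B-\frac{\Tr(B^2X)}{1+\Tr(BX)}\le\Tr A^{-1}.
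\]
So the step $A\mapsto A-\delta I+X$ can be repeated. Starting from $(N/\phi)I$, after $K$ steps we have $\sum_kX_k\ge(K\delta-N/\phi)I\ge K(1-2\phi)I$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
We show that for every probability measure $\mu$ there is a segment $u$ of length $n$ with
\begin{equation}\label{eq:goal}
\mathcal E_{f_z}(u)\ge\alpha(N,T)\,n\,z'M(\mu)z\qquad\text{for all }z.
\end{equation}
Together with \eqref{eq:spectrum} and \eqref{eq:J}, this gives the matrix inequality and $\alpha v_R\le v^\star$. The bound $v^\star\le v_R$ holds because $uu'\in R$ for feasible $u$. Shorter segments may be padded with zeros, and there is nothing to prove for a term of \eqref{eq:alpha} that is nonpositive.

\smallskip
\emph{The bound with constant $8/\pi^2$.} Let $\nu$ be a probability measure with masses $\nu_k$ at $K$ frequencies $\omega_k$. Put $n_0=n-C_1K\tau$ and suppose $n_0>0$. For each $k$, use the segment of Lemma \ref{lem:tone} with frequency $\omega_k$ and length $\lfloor\nu_kn_0\rfloor$. By Lemma \ref{lem:local}, it has
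\[
\mathcal E_f\ge\kappa\nu_kn_0|\hat f(\omega_k)|^2-C\tau\Lambda_f(\omega_k).
\]
Append $\lceil C\rceil$ segments from Lemma \ref{lem:repair} for the point mass at $\omega_k$. These cancel the negative term. For a sufficiently large absolute constant $C_1$, the total length is at most $n$, and the concatenation satisfies
\begin{equation}\label{eq:K}
\mathcal E_{f_z}(u)\ge\kappa\,(1-C_1K/T)\,n\,z'M(\nu)z .
\end{equation}

We may assume $T\ge N$, since otherwise $\varepsilon(N,T)=1$. By Carath\'eodory's theorem, we can have $M(\nu)=M(\mu)$ with $K\le N(N+1)/2+1$. Then \eqref{eq:K} gives the factor $\kappa-CN^2/T$. Alternatively, Lemma \ref{lem:sparse} with $K=\lceil N^{1/3}T^{2/3}\rceil$ gives $M(\nu)\ge(1-2(N/T)^{1/3})M(\mu)$. Then \eqref{eq:K} gives the factor $\kappa-C(N/T)^{1/3}$.

\smallskip
\emph{The bound with constant $2/\pi$.} Here we excite all frequencies at once by Gaussian rounding, and then fill in those that received too little energy. We may assume that $T$ exceeds any given absolute constant. Put
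\[
\gamma=\sqrt{2/\pi},\quad \epsilon=T^{-1/3}\log T,\quad K=\lceil T^{2/3}\rceil,\quad h=\lceil\log T\rceil,\quad P=\lfloor(1-C_2\epsilon)n/K\rfloor,
\]
where the absolute constant $C_2$ is fixed below. For large $T$ we have $P\ge W$. Let $a_j^2$ be the grid weights of $\mu$. With independent standard Gaussians $\xi_{kj}$, set
\[
v_k=\sgn\sum_ja_j\xi_{kj}\psi_j,\qquad Y_{kj}=\langle v_k,\psi_j\rangle,\qquad k=1,\dots,K.
\]
By \eqref{eq:grid}, the sum inside the sign has variance one at every time. Hence $\E\,\xi_{kj}v_k(t)=\gamma a_j\psi_j(t)$ and $\E\,\xi_{kj}Y_{kj}=\gamma a_j$.

Define the deficits $D_j=\max\{0,K\gamma^2a_j^2-\sum_kY_{kj}^2\}$. From $Y_{kj}^2\ge2\gamma a_j\xi_{kj}Y_{kj}-\gamma^2a_j^2\xi_{kj}^2$ we get
\[
D_j\le2a_j\Big|\sum_k(\xi_{kj}Y_{kj}-\gamma a_j)\Big|+a_j^2\Big|\sum_k(\xi_{kj}^2-1)\Big| .
\]
The second absolute value has mean at most $\sqrt{2K}$. The terms in the first are independent over $k$, so symmetrization and Cauchy--Schwarz bound its mean by
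\[
2\,\E\Big(\sum_k\xi_{kj}^2Y_{kj}^2\Big)^{1/2}\le2\big(\E\max_k\xi_{kj}^2\big)^{1/2}\big(K\,\E Y_{1j}^2\big)^{1/2}\le C\big(K\log K\;\E Y_{1j}^2\big)^{1/2}.
\]
Since $\sum_ja_j^2=\sum_jY_{1j}^2=1$, some outcome has $D:=\sum_jD_j\le C\sqrt{K\log K}$. Fix such an outcome.

If $D>0$, apply Lemma \ref{lem:naz} to the numbers $\sqrt{D_j/D}$, and add $\lceil100D\rceil$ copies of the resulting signal to the list $v_1,\dots,v_K$. The list now has at most $(1+C\epsilon)K$ members. For every $j$, the sum of $\langle v,\psi_j\rangle^2$ over the list is at least $K\gamma^2a_j^2$. Play each member for $P+hW$ samples. By \eqref{eq:periodic} and \eqref{eq:grid}, the concatenation has
\[
\mathcal E_f\ge(1+4/T)^{-2}\gamma^2KP\int|\hat f|^2d\mu-CK\tau\int\Lambda_f\,d\mu .
\]
Append $\lceil CK\rceil$ segments from Lemma \ref{lem:repair} to cancel the last term. The total length is at most
\[
(1+C\epsilon)K(P+hW)+CK\tau\le KP+C\epsilon n,
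\]
with $C$ independent of $C_2$. Choose $C_2$ so that this is at most $n$. Since $KP\ge(1-C_2\epsilon)n-K$, we obtain \eqref{eq:goal} with the factor $2/\pi-C\epsilon$.
\end{pf}

\section{Power Constraints and Time-Varying Constraints}\label{sec:ext}

\subsection{Comparison with a Constraint on Input Power}

The proof uses $U\in R$ only through $\Tr U\le n$. Theorem \ref{thm:main} therefore also bounds the cost of replacing the power constraint $\|u\|^2\le n$ by the amplitude constraint $|u(t)|\le1$. Every power-constrained information matrix is dominated, up to the factor $\alpha(N,T)$, by an amplitude-constrained one.

\subsection{Time-Varying Amplitude Constraints}

For a positive constraint sequence $c$, define
\[
E=\sum_{t=0}^{n-1}c(t)^2,\qquad V=\max_tc(t)^2+\sum_{t=0}^{n-2}|c(t+1)^2-c(t)^2|,\qquad T_c=\frac E{\tau V}.
\]
For constant $c$, this gives $T_c=n/\tau$.

\medskip
\begin{theorem}
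If $T_c\ge2$, the conclusions of Theorem \ref{thm:main} hold for the constraints $|u(t)|\le c(t)$, with $\alpha(N,T)$ replaced by
\[
\max\left\{0,\ \ \frac8{\pi^2}-C\Big(\frac N{T_c}\Big)^{1/4},\ \ \frac2\pi-C\,\frac{\log T_c}{T_c^{1/4}}\right\}.
\]
\end{theorem}

\begin{pf}
Divide the horizon into blocks of length $L\ge2\tau$ and a remainder of length less than $L$. Let $c_k$ be the minimum of $c$ on block $k$. Replacing $c$ by $c_k$ reduces $E$ by at most $L$ times the variation of $c^2$ on that block. The remainder contributes at most $L\max c^2$. Hence $L\sum_kc_k^2\ge E-LV$.

On block $k$, use $c_k$ times the segment of length $L$ given by \eqref{eq:goal} for $\mu_U$. Use zero on the remainder. Since $\mathcal E_f$ is homogeneous of degree two,
\[
\bar I(u)\ge\alpha(N,L/\tau)\Big(1-\frac L{\tau T_c}\Big)E\,M(\mu_U).
\]
By \eqref{eq:spectrum}, $E\,M(\mu_U)\ge\bar I(U)$. The choices $L=\lceil2\tau N^{1/4}T_c^{3/4}\rceil$ and $L=\lceil2\tau T_c^{3/4}\rceil$ give the two bounds.
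\end{pf}

\section{Extremal Examples}\label{sec:ex}

\subsection{A Short Experiment}

Take $N=n$ and $\mathcal F_i=q^{-(i-1)}$. The regressor matrix is triangular with diagonal $u(0)$, so $\det\bar I(u)=u(0)^{2n}\le1$. The relaxed point $U=I$ gives $\bar I(U)=\diag(n,n-1,\dots,1)$. For $J_D$, therefore,
\[
v^\star/v_R\le(n!)^{-1/n}.
\]
At $n=3$ this is below $0.56<2/\pi$, and it tends to zero as $n\to\infty$.

Replacing $\mathcal F_i$ by $1+q^{-(i-1)}$ for $i\ge2$ preserves these determinants and makes every $F_i'F_i$ positive definite, as \cite{Man} requires. So \cite[Theorem 1]{Man} fails as stated. The step at fault is the equality in its equation (14). An affine majorant of $J$ that is tight at the optimal input need not be maximized by that input.

\subsection{A Bank of Narrow-Band Filters}

Fix integers $K\ge1$ and $T\ge2$. Choose $\omega_1,\dots,\omega_K\in(0,\pi)$ so that $\omega_1,\dots,\omega_K,\pi$ are linearly independent over $\mathbb Q$. Put $n=Td$, and define FIR filters
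\[
h_k(t)=\frac2d\cos\omega_kt,\qquad 0\le t<d.
\]
Any model whose sensitivities are linear combinations of the $h_k$ has $n\ge T\tau$. Let $\bar I_h$ be the information matrix for the sensitivities $h_1,\dots,h_K$. Below, $o(1)$ refers to $d\to\infty$ with $K$ and $T$ fixed. It is uniform over times and feasible inputs.

The matrix $U_{st}=K^{-1}\sum_k\cos\omega_k(s-t)$ lies in $R$. It is the covariance of a unit-power sinusoid with random frequency and phase. We have $\hat h_k(\omega_l)=\delta_{kl}+o(1)$, and the outputs are in steady state for $t\ge d$. Hence
\begin{equation}\label{eq:bankR}
d^{-1}\bar I_h(U)\ge\Big(\frac{T-1}K-o(1)\Big)I .
\end{equation}

For a feasible $u$, extended by zero to negative times, put
\[
A_k(t)=\frac{\sqrt2}d\sum_{s=t-d+1}^tu(s)e^{-\ii\omega_ks},\qquad a_k(t)=|A_k(t)|,\qquad w_k=\frac1d\sum_{t=0}^{n-1}a_k(t)^2 .
\]
Then $(h_k*u)(t)=\sqrt2\re(A_k(t)e^{\ii\omega_kt})$. Also $A_k(-1)=0$, $|A_k|\le\sqrt2$, and $|A_k(t)-A_k(t-1)|\le3/d$. Summation by parts removes the oscillating terms in products of outputs, giving
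\begin{equation}\label{eq:bankI}
d^{-1}\bar I_h(u)=\diag(w_1,\dots,w_K)+o(1).
\end{equation}

We use two facts about the amplitudes. The first is that they rise slowly. Fix $\beta\in(0,1]$. If $a_k$ ever exceeds $\beta$, it spends at least $\beta d/6-1$ samples in $[\beta/2,\beta]$. So, for large $d$,
\begin{equation}\label{eq:rise}
\max_ta_k(t)>\beta\quad\Longrightarrow\quad\frac1d\sum_{t:\,a_k(t)\le\beta}a_k(t)^2\ge\frac{\beta^3}{32}.
\end{equation}

The second fact limits their joint size. Fix $t$ and $S\subseteq\{1,\dots,K\}$. Let $\zeta_k$ be independent and uniform on the unit circle, and put $Z=\sum_{k\in S}a_k(t)\zeta_k$ and $\sigma^2=\sum_{k\in S}a_k(t)^2$. Then
\begin{equation}\label{eq:weyl}
\sigma^2=\frac1d\sum_{s=t-d+1}^tu(s)\sqrt2\re\sum_{k\in S}A_k(t)e^{\ii\omega_ks}
\le\E|\sqrt2\re Z|+o(1)=\sqrt\kappa\,\E|Z|+o(1).
\end{equation}
The inequality uses $|u|\le1$ and Weyl's equidistribution theorem. It is uniform because the functions $\zeta\mapsto|\re\sum_kb_k\zeta_k|$ with $|b_k|\le\sqrt2$ form a bounded equicontinuous family that is closed under translations of the torus.

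Together these facts show that each frequency used carries a fixed cost.

\medskip
\begin{lemma}\label{lem:budget}
There is an absolute constant $\eta_0\in(0,1)$ such that every feasible input satisfies
\[
\sum_kw_k+\eta_0\sum_k\min\{w_k,1\}\le\kappa T+o(1).
\]
\end{lemma}

\begin{pf}
Fix $t$, take $S=\{1,\dots,K\}$, and let $a_*=\max_ka_k(t)$. We first show that
\begin{equation}\label{eq:var}
(\E|Z|)^2\le\sigma^2-\eta(\sigma^2-a_*^2).
\end{equation}
By homogeneity, assume $\sigma=1$. Put
\[
Y=|Z|^2-1=2\sum_{k<l}a_ka_l\re(\zeta_k\bar\zeta_l),
\]
so that $\E Y^2=1-\sum_ka_k^4\ge1-a_*^2$.

Bonami's inequality \cite[Chapter 9]{OD} states that $\E p^4\le81(\E p^2)^2$ for a polynomial $p$ of degree two in independent uniform signs. Multiply the $\zeta_k$ by such signs, which does not change their law, and condition on $\zeta$. The conditional second moment of $Y$ is at most $2\E Y^2$. Hence $\E Y^4\le324(\E Y^2)^2$, and H\"older's inequality gives $(\E|Y|)^2\ge\E Y^2/324$. On the other hand, with $b=\E|Z|\le1$, Cauchy--Schwarz gives
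\[
\E|Y|\le2\,\E\big||Z|^2-b^2\big|\le4\sqrt{1-b^2}.
\]
This proves \eqref{eq:var}.

Now use $2\sqrt\kappa\,\E|Z|\le\kappa+(\E|Z|)^2$ in \eqref{eq:weyl}. With \eqref{eq:var}, this gives
\[
\sigma^2+\eta(\sigma^2-a_*^2)\le\kappa+o(1).
\]
Let $\sigma_-^2$ be the sum of those $a_k^2$ with $a_k\le1/2$. If $a_*>1/2$ or $\sigma^2\ge1/2$, then $\sigma^2-a_*^2\ge\sigma_-^2/2$. Otherwise $\sigma^2+\sigma_-^2/2\le3/4<\kappa$. In every case, $\sigma^2+\frac\eta2\sigma_-^2\le\kappa+o(1)$.

Sum over $t$ and divide by $d$. By \eqref{eq:rise} with $\beta=1/2$, index $k$ contributes at least $\min\{w_k,1/256\}$ to $d^{-1}\sum_t\sigma_-^2$. The lemma follows.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:sharp}(a) and (b)]
Take $K=N$ and $f_k=h_k$, with any of the three classical criteria. By \eqref{eq:bankR}, $v_R/d\ge(T-1)/N-o(1)$. By \eqref{eq:bankI} and Lemma \ref{lem:budget}, $v^\star/d\le\kappa T/N+o(1)$. This proves (a).

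For (b) we may assume $T\le N$. Put $\beta=(T/N)^{1/5}$. Given a feasible input, let $S$ be the set of $k$ with $\max_ta_k(t)\le\beta$. The mean central limit theorem \cite{Gold} implies that independent centered variables $X_k$ of total variance $\sigma^2>0$ satisfy
\[
\E\Big|\sum_kX_k\Big|\le\sqrt{2/\pi}\,\sigma+C\sigma^{-2}\sum_k\E|X_k|^3 .
\]
Apply this to $X_k=\sqrt2a_k(t)\re\zeta_k$, $k\in S$, in \eqref{eq:weyl}. We get $\sigma^2\le\sqrt{2/\pi}\,\sigma+C\beta+o(1)$, and hence $\sigma^2\le2/\pi+C\beta+o(1)$. For large $d$, it follows that $\sum_{k\in S}w_k\le(2/\pi+C\beta)T$.

For large $d$ we also have $\sum_kw_k\le T$. By \eqref{eq:rise}, at most $32T/\beta^3=32N\beta^2$ indices lie outside $S$. The arithmetic--geometric mean inequality, followed by Cauchy--Schwarz on $S$ and on its complement, gives
\[
\Big(\prod_kw_k\Big)^{1/N}\le\Big(\frac1N\sum_k\sqrt{w_k}\Big)^2
\le\frac TN\Big(\sqrt{2/\pi+C\beta}+\sqrt{32}\,\beta\Big)^2\le\frac TN\Big(\frac2\pi+C\beta\Big).
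\]
Since $J_E\le J_A\le J_D$, we obtain $v^\star/v_R\le\frac T{T-1}(2/\pi+C\beta)+o(1)$. This proves (b).
\end{pf}

\subsection{A Model That Needs Many Frequencies}

For (c), we attach one frequency to each edge of a complete bipartite graph with $m$ vertices on each side. For the edge $k=(i,j)$, let $x_k=e_i-e_{m+j}\in\mathbb R^{2m}$, where the $e_i$ are the coordinate vectors. The next lemma says that a design must either use many edges or waste weight.

\medskip
\begin{lemma}\label{lem:graph}
Suppose $w_k\ge0$, $\lambda\ge0$, and $\Delta=\sum_k(w_k-\lambda)x_kx_k'\ge0$. Put
\[
s=m^2\lambda,\qquad\delta=\sum_kw_k-s,\qquad\ell=\delta+\sum_k\min\{w_k,1\}.
\]
Then $\delta\ge0$ and $\ell\ge\eta\min\{s,\ m^2,\ (ms^2)^{1/3}\}$.
\end{lemma}

\begin{pf}
The two diagonal blocks of $\Delta$ are diagonal matrices with nonnegative entries, and each has trace $\delta$. In particular $\delta\ge0$. We may assume $\ell\le s/4$ and $\ell\le m^2/4$.

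Delete every vertex $v$ with $\Delta_{vv}>8\delta/m$. At most $m/8$ vertices are deleted on each side. The edges at $v$ have total weight $\Delta_{vv}+m\lambda$, so the deleted edges weigh at most $2\delta+s/4$. The remaining edges weigh at least $3s/4-\delta$.

The remaining principal submatrix of $\Delta$ is positive semidefinite, and its diagonal blocks have norm at most $8\delta/m$. Its off-diagonal block, with entries $\lambda-w_k$, therefore also has norm at most $8\delta/m$. That block has rank at most $m$, so
\[
\sum_{k\text{ remaining}}(w_k-\lambda)^2\le64\delta^2/m\le64\ell^2/m .
\]
Let $\Omega$ be the set of remaining edges with $w_k\ge1$. Then $|\Omega|\le\ell$ and $\sum_{k\in\Omega}w_k\ge3s/4-\ell$. Hence
\[
\sum_{k\in\Omega}(w_k-\lambda)\ge3s/4-\ell-\ell s/m^2\ge s/4 .
\]
Cauchy--Schwarz now gives $s^2/16\le64\ell^3/m$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:sharp}(c)]
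Put $m=\lceil N/2\rceil$ and $K=m^2$. The vectors $x_k$ span a space of dimension $2m-1\le N$. Choose a $(2m-1)\times2m$ matrix $B$ whose rows span this space and which satisfies $\sum_kBx_kx_k'B'=I$. Take $\sum_kBx_kh_k$ as the vector of sensitivity impulse responses, and use the criterion $J_E$. By \eqref{eq:bankR},
\[
v_R/d\ge(T-1)/m^2-o(1).
\]

For a feasible input, \eqref{eq:bankI} gives $J_E(\bar I(u))/d=\lambda+o(1)$, where $\lambda$ is the least eigenvalue of $\sum_kw_kBx_kx_k'B'$. Then $\sum_k(w_k-\lambda)x_kx_k'\ge0$. With $s=m^2\lambda$, Lemmas \ref{lem:budget} and \ref{lem:graph} give
\[
s+\eta\min\{s,\ m^2,\ (ms^2)^{1/3}\}\le\kappa T+o(1).
\]
If $s\ge T/2$, this yields $s/T\le\kappa-\eta\,\varepsilon(N,T)+o(1)$. If $s<T/2$, the same bound holds because $\kappa>1/2$. Since $J_E(\bar I(u))/v_R\le s/(T-1)+o(1)$, letting $d\to\infty$ gives
\[
\rho(N,T)\le\kappa-\eta\,\varepsilon(N,T)+2/T .
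\]
Finally, $T\varepsilon(N,T)\ge\min\{N,T\}$. So the last term can be absorbed when $N,T\ge C$.
\end{pf}

\section{Conclusions}\label{sec:conc}

For stable single-input time-invariant systems, the worst-case accuracy of the relaxation tends to $8/\pi^2$ when $n\gg N\tau$, and to $2/\pi$ when $\tau\ll n\ll N\tau$. Without a condition on the horizon there is no positive guarantee. The worst-case distance from $8/\pi^2$ has been determined up to absolute constants. These constants were not optimized, and the bounds are not intended as numerical certificates for short experiments.

Several questions remain open. The error terms around $2/\pi$ do not match. The error term around $8/\pi^2$ is sharp for E-optimality, but may be smaller for D- and A-optimality. Systems with several inputs or with time-varying dynamics are not covered.

\end{document}
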